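# A Necessary and Sufficient Condition for Strong Convergence of the Anchored Gradient-Projection Algorithm with Bounded or Regularly Growing Step Sizes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the algorithm $x_{n+1}=(1-\beta_n)x_n+\beta_nP_C(x_n-\lambda_n\nabla f(x_n))+\alpha_n(u-x_n)$, with $\alpha_n\in[0,1)$ and $\beta_n\in(0,1]$, for solvable convex minimization problems with $L$-Lipschitz gradient in Hilbert spaces. We assume that $\limsup\beta_n\lambda_nL<2$ and that the step sizes $\lambda_n$ are either bounded or tend to infinity subject to a regularity condition. We prove that the algorithm converges strongly to the minimizer nearest to $u$, for every such problem, if and only if two explicit scalar recursions tend to zero. Under the same assumptions it suffices that $\sum\alpha_n=\infty$ and $(\alpha_n/\beta_n)(\lambda_n+1/\lambda_n)\to0$. At the boundary of this condition, with large step sizes, the iterates can converge to a wrong minimizer.**

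***Index Terms*** **—Constrained convex minimization, Gradient-projection algorithm, Halpern iteration, Moreau envelope, Strong convergence, Unbounded step sizes.**

## I. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The indicator function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

*Definition 1.1* The *metric projection* $P_Cx$ is the point of $C$ nearest to $x$. It is the only point of $C$ that satisfies
$$\langle x-P_Cx,\,z-P_Cx\rangle\le0\qquad\forall z\in C. \tag{1}$$

*Definition 1.2* A map $N:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. A map $(1-t)I+tN$, with $t\in(0,1)$ and $N$ nonexpansive, is called *averaged*.

*Definition 1.3* The *Moreau envelope* with parameter $\mu>0$ of a proper, lower semicontinuous, convex function $\varphi$ is
$$\varphi_\mu(x)=\min_{w\in H}\Big\{\varphi(w)+\frac1{2\mu}\|x-w\|^2\Big\}.$$
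The unique minimizing $w$ is denoted by $\operatorname{prox}_{\mu\varphi}x$.

The next two propositions collect standard facts; see [3].

*Proposition 1.1* *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient.*

*(a) For all $x,y\in H$,*
$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

*(b) If $0<\lambda\le2/L$, then $T=P_C(I-\lambda\nabla f)$ is nonexpansive, and $f(Tw)\le f(w)$ for $w\in C$.*

*Proposition 1.2* *Let $\varphi\ge0$ be proper, lower semicontinuous and convex. Then $\varphi_\mu$ is convex with $(1/\mu)$-Lipschitz gradient, $0\le\varphi_\mu\le\varphi$, and $\varphi_\mu$ has the same zeros as $\varphi$.*

We are concerned with the problem
$$\text{minimize }\{f(x):x\in C\}, \tag{2}$$
where $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. The problem is *consistent* if its solution set $S$ is nonempty.

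The gradient-projection method $x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n))$ converges only weakly in general. Xu [17] gave strongly convergent modifications, and Shehu, Iyiola and Enyi [14] gave another, based on the anchor point of Halpern [12]. Enyi and Soh [11] then introduced the scheme
$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(x_n-\lambda_n\nabla f(x_n)\big)+\alpha_n(u-x_n). \tag{3}$$
Their main theorem states that $x_n\to P_Su$ strongly if
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\beta_n\in[a,b]\subset(0,1),\quad0<\liminf\lambda_n\le\limsup\lambda_n<2/L. \tag{4}$$

For a single averaged map, the first two conditions in (4) were already known to suffice [7], [15]. The theory of averaged maps has since been extended to the range $\beta_n<2-\lambda_nL/2$; see Combettes and Yamada [9] and Bartz, Dao and Phan [2]. This range still forces $\lambda_n<4/L$.

Without an anchor, Salzo [13] proved weak convergence under $\sup\beta_n\lambda_nL<2$, for $\beta_n\le1$ and parameters bounded away from zero. With an anchor and $C=H$, Colao and Foglia [8, Theorem 3.4] recently proved strong convergence for vanishing step sizes, assuming $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n\to0$.

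Motivated by these works, we ask exactly which parameters make (3) converge to $P_Su$. We always take $\alpha_n\in[0,1)$, $\beta_n\in(0,1]$ and $\lambda_n>0$. Put
$$\gamma_n=\beta_n\lambda_nL,\qquad\tau_n=\beta_n\min\{1,\lambda_nL\},$$
and define two scalar sequences by $\sigma_1=\rho_1=1$ and
$$\sigma_{n+1}=(1-\tau_n)\sigma_n+\alpha_n,\qquad\rho_{n+1}=(1-\alpha_n)\rho_n+\gamma_n\sigma_n^2. \tag{5}$$
We use two standing conditions.

$(C_1)$ $\limsup\gamma_n<2$.

$(C_2)$ Either (a) $\sup\lambda_n<\infty$, or (b) there are $\kappa\in(0,1]$ and a nondecreasing sequence $\Lambda_n\to\infty$ such that
$$\kappa\Lambda_n\le\lambda_nL\le\Lambda_n\quad\forall n,\qquad\limsup\frac{\Lambda_{n+1}-\Lambda_n}{\gamma_n}<1 .$$

Under these conditions we prove that (3) converges to $P_Su$ for every consistent problem if and only if $\sigma_n\to0$ and $\rho_n\to0$. The step sizes may tend to $0$ or to $\infty$, the relaxations may tend to $0$, and no regularity is required of $\{\alpha_n\}$. The convergence theorem of [11] and the theorem of [8] just quoted are special cases.

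The two sequences have a simple meaning. The anchor holds the iterate at a height of order $\sigma_n$ above $S$. At that height the gradient can have a component of order $\sigma_n^2$ parallel to $S$, and $\rho_n$ records the resulting drift. For bounded step sizes the anchor always corrects this drift. For large step sizes it may not. To our knowledge, the criterion and this failure of selection are new.

Two ingredients come from earlier work. Adding a multiple of the objective, or of its Bregman distance, to the squared distance is a familiar device for continuous-time gradient projection [4], [1]. The Moreau envelope serves as a Lyapunov function in [10]. The bound in $(C_1)$ is that of [13].

## II. PRELIMINARIES

*Lemma 2.1* *If $\Phi\ge0$ has an $M$-Lipschitz gradient on $H$, then $\sqrt\Phi$ is $\sqrt{M/2}$-Lipschitz.*

*Proof.* We have $0\le\Phi(x-\nabla\Phi(x)/M)\le\Phi(x)-\|\nabla\Phi(x)\|^2/(2M)$. Hence
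$$\Phi(x+e)\le\Phi(x)+\sqrt{2M\Phi(x)}\,\|e\|+\tfrac M2\|e\|^2=\big(\sqrt{\Phi(x)}+\sqrt{M/2}\,\|e\|\big)^2.\qquad\blacksquare$$

*Lemma 2.2 (Xu [16])* *Let $a_n\ge0$, $t_n\in[0,1]$ and $\sum t_n=\infty$. Suppose that $a_{n+1}\le(1-t_n)a_n+t_n\eta_n$ for large $n$, where $\limsup\eta_n\le\eta$ and $\eta\ge0$. Then $\limsup a_n\le\eta$.*

The usual statement has $\eta=0$; apply it to $\max\{a_n-\eta,0\}$.

Whenever $(C_2)$ holds, we use the following conventions. In case (a), put $\Lambda_n\equiv\Lambda:=\max\{1,\sup\lambda_nL\}$ and $\kappa=1/\Lambda$. In case (b), replace $\Lambda_n$ by $\max\{1,\Lambda_n\}$. In both cases $\kappa\Lambda_n\le\max\{1,\lambda_nL\}\le\Lambda_n$, and therefore
$$\kappa\tau_n\Lambda_n\le\gamma_n\le\tau_n\Lambda_n\qquad\forall n. \tag{6}$$
There is also $c_0\in(0,1)$ such that, for large $n$,
$$\Lambda_{n+1}\le\Lambda_n+c_0\gamma_n\le(1+c_0\tau_n)\Lambda_n. \tag{7}$$
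We write
$$\hat\alpha_n=\sqrt{\Lambda_n}\,\alpha_n,\qquad\hat\sigma_n=\sqrt{\Lambda_n}\,\sigma_n,\qquad\pi_{m,N}=\prod_{n=m}^{N-1}(1-\alpha_n).$$

*Lemma 2.3* *Assume $(C_2)$. If $\sigma_n\to0$ and $\rho_n\to0$, then $\sum\alpha_n=\infty$ and $\hat\sigma_n\to0$.*

*Proof.* Since $\rho_N\ge\pi_{1,N}$ and $\alpha_n<1$, we have $\sum\alpha_n=\infty$. By (5),
$$\tau_n\sigma_n=\alpha_n+\sigma_n-\sigma_{n+1}. \tag{8}$$
As $\{\sigma_n\}$ is bounded, summing (8) gives $\sum\tau_n=\infty$.

Given $N$, let $N'$ be the least index with $\sum_{n=N}^{N'-1}\tau_n\ge\frac12$. This sum is at most $\frac32$, and $\sigma_n\ge\sigma_N/2$ for $N\le n<N'$. By (8), for large $N$,
$$\sum_{n=N}^{N'-1}\alpha_n\le\tfrac52\sup_{n\ge N}\sigma_n\le\tfrac12 .$$
Therefore (5) and (6) give
$$\rho_{N'}\ge\frac12\sum_{n=N}^{N'-1}\gamma_n\sigma_n^2\ge\frac{\kappa}{16}\Lambda_N\sigma_N^2 .$$
The left side tends to zero as $N\to\infty$. $\blacksquare$

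The next lemma allows us to avoid any termwise comparison of $\alpha_n$ with $\tau_n$.

*Lemma 2.4* *Assume $(C_2)$, and let $c>0$ and $M\ge1$. There is a constant $M'=M'(c,M,\kappa)$ with the following property. Let $R>0$, $\eta\ge0$ and $m<N$. Suppose that nonnegative numbers $b_n,V_n$ satisfy, for $m\le n<N$,*
$$b_n\le MR\sqrt{\Lambda_n},\qquad b_{n+1}\le(1+\tau_n)b_n+MR\hat\alpha_n, \tag{9}$$
$$V_{n+1}\le(1-\alpha_n)V_n+\eta\alpha_n-c\tau_nb_n^2+MR\hat\alpha_n(b_n+R\hat\alpha_n). \tag{10}$$
*Then*
$$V_N\le\eta+\pi_{m,N}(V_m+b_m^2)+M'R^2(\rho_N+\hat\sigma_N^2).$$

*Proof.* Dividing $b_n$ by $R$, and $V_n$ and $\eta$ by $R^2$, we may take $R=1$. Put
$$\varepsilon=\min\{1,c/5\},\qquad E=M/\varepsilon,\qquad D=M+E,\qquad q_n=\max\{b_n-D\hat\sigma_n,0\}.$$
Since $\{\Lambda_n\}$ is nondecreasing,
$$\hat\sigma_{n+1}\ge(1-\tau_n)\hat\sigma_n+\hat\alpha_n. \tag{11}$$
With $W_n=b_n+D\hat\sigma_n$, inequalities (9) and (11) give
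$$b_{n+1}-D\hat\sigma_{n+1}\le q_n+\tau_nW_n-E\hat\alpha_n .$$
Using $q_n\le b_n$ and $\tau_n\le1$, we obtain
$$\begin{aligned}q_{n+1}^2&\le(q_n+\tau_nW_n-E\hat\alpha_n)^2\\&\le q_n^2+\tau_n(q_n^2+2W_n^2)-2E\hat\alpha_nq_n+E^2\hat\alpha_n^2\\&\le q_n^2+\tau_n(5b_n^2+4D^2\hat\sigma_n^2)-2E\hat\alpha_nq_n+E^2\hat\alpha_n^2 .\end{aligned}$$

Set $U_n=V_n+\varepsilon q_n^2$, and add $\varepsilon$ times this inequality to (10). The terms in $\tau_nb_n^2$ have a nonpositive sum. Moreover,
$$\varepsilon\alpha_nq_n^2\le M\hat\alpha_nq_n,\qquad M\hat\alpha_nb_n\le M\hat\alpha_nq_n+MD\hat\alpha_n\hat\sigma_n ,$$
and the two terms $M\hat\alpha_nq_n$ cancel against $-2\varepsilon E\hat\alpha_nq_n$. Thus, with $M_1=4D^2$,
$$U_{n+1}\le(1-\alpha_n)U_n+\eta\alpha_n+M_1(\tau_n\hat\sigma_n^2+\hat\alpha_n\hat\sigma_n+\hat\alpha_n^2).$$

Squaring (11) gives
$$\hat\sigma_{n+1}^2-\hat\sigma_n^2+2\tau_n\hat\sigma_n^2\ge(\hat\alpha_n-\tau_n\hat\sigma_n)^2+2\hat\alpha_n\hat\sigma_n .$$
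Since $\hat\alpha_n^2\le2(\hat\alpha_n-\tau_n\hat\sigma_n)^2+2\tau_n\hat\sigma_n^2$, it follows that
$$\hat\alpha_n\hat\sigma_n+\hat\alpha_n^2\le2(\hat\sigma_{n+1}^2-\hat\sigma_n^2)+6\tau_n\hat\sigma_n^2 .$$
By (6), the sequence $U_n'=U_n-2M_1\hat\sigma_n^2$ therefore satisfies
$$U'_{n+1}\le(1-\alpha_n)U_n'+\eta\alpha_n+\frac{7M_1}{\kappa}\gamma_n\sigma_n^2 .$$
Iterating and comparing with (5), we get $U_N'\le\pi_{m,N}U_m'+\eta+(7M_1/\kappa)\rho_N$. The conclusion follows with $M'=7M_1/\kappa$. $\blacksquare$

## III. MAIN RESULTS

One problem in the plane turns out to be decisive. For $v=(t,\omega)\in\mathbb R^2$, let $\psi(v)=\frac12\|v\|^2$ if $\|v\|\le1$, and $\psi(v)=\|v\|-\frac12$ otherwise. The *test problem* consists of the data
$$f(v)=L\big(\psi(v)+t\big),\qquad C=\{\omega\ge0\},\qquad u=(-2,1),\qquad x_1=(-3,\tfrac12). \tag{12}$$
The function $\psi$ is convex, and $\nabla\psi(v)=v/\max\{1,\|v\|\}$ is the projection onto the unit disc. Hence $\nabla f$ is $L$-Lipschitz, $S=\{(t,0):t\le-1\}$, and $P_Su=(-2,0)$.

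*Theorem 3.1* *Let $L>0$, $\alpha_n\in[0,1)$, $\beta_n\in(0,1]$ and $\lambda_n>0$, and assume $(C_1)$ and $(C_2)$. The following are equivalent.*

*(i) For every real Hilbert space $H$, every consistent problem (2) with $f$ convex and $\nabla f$ $L$-Lipschitz on $H$, and all $u,x_1\in H$, the sequence (3) converges strongly to $P_Su$.*

*(ii) For the test problem (12), the sequence (3) converges to $P_Su$.*

*(iii) The sequences (5) satisfy $\sigma_n\to0$ and $\rho_n\to0$.*

*The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold without $(C_1)$ and $(C_2)$.*

*Proof.* Replacing $f$ by $f/L$ and $\lambda_n$ by $\lambda_nL$, we may assume $L=1$. Clearly (i) implies (ii).

**(ii)$\Rightarrow$(iii).** Write $x_n=(-2-\xi_n,\omega_n)$. As long as $\xi_n>0$ and $0\le\omega_n<1$, we have $\|x_n\|\ge2$, and (3) reads
$$\xi_{n+1}=(1-\alpha_n)\xi_n+\frac{\gamma_n\omega_n^2}{\|x_n\|(\|x_n\|+2+\xi_n)}, \tag{13}$$
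$$\omega_{n+1}=\Big(1-\beta_n\min\Big\{1,\frac{\lambda_n}{\|x_n\|}\Big\}\Big)\omega_n+\alpha_n(1-\omega_n). \tag{14}$$
By induction, $\xi_n>0$ and $0\le\omega_n<1$ for all $n$.

Suppose that $\xi_n\to0$ and $\omega_n\to0$. Then $d:=\inf_n(1-\omega_n)$ lies in $(0,\frac12]$, and (14) gives
$$\omega_{n+1}\ge(1-\tau_n)\omega_n+d\alpha_n .$$
Since $\omega_1\ge d\sigma_1$, we have $\omega_n\ge d\sigma_n$ for all $n$. Put $d'=d^2/(2\sup_n\|x_n\|^2)\in(0,1)$. Then (13) gives
$$\xi_{n+1}\ge(1-\alpha_n)\xi_n+d'\gamma_n\sigma_n^2 ,$$
so $\xi_n\ge d'\rho_n$ for all $n$. This proves (iii).

**(iii)$\Rightarrow$(i).** Let $p=P_Su$ and define
$$h(x)=f(x)-f(p)-\langle\nabla f(p),x-p\rangle,\qquad g(x)=\iota_C(x)+\langle\nabla f(p),x-p\rangle,\qquad F=h+g .$$
Both $h$ and $g$ are convex and nonnegative, the latter because $p$ solves (2). Both vanish at $p$, and the zero set of $F$ is $S$.

Fix $n$ and $x\in H$. Dropping the index $n$ from the parameters, put
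$$z=P_C(x-\lambda\nabla f(x)),\qquad a=\nabla h(x),\qquad r=\frac{x-z}{\lambda},\qquad s=r-a,$$
$$y=(1-\beta)x+\beta z=x-\gamma r .$$
Since $z=\operatorname{prox}_{\lambda g}(x-\lambda a)$, we have $s\in\partial g(z)$, and so $\langle s,z-p\rangle\ge g(z)$. Proposition 1.1(a) gives
$$\|a\|^2\le2h(x),\qquad\langle a,x-p\rangle\ge h(x)+\tfrac12\|a\|^2 .$$
Now $\langle r,x-p\rangle=\langle a,x-p\rangle+\langle s,z-p\rangle+\lambda\langle s,r\rangle$. Therefore
$$\|y-p\|^2\le\|x-p\|^2-2\gamma\Big[h(x)+g(z)+\lambda\langle s,r\rangle+\tfrac12\|a\|^2\Big]+\gamma^2\|r\|^2. \tag{15}$$
By $(C_1)$, there is $\delta\in(0,1)$ such that $1-\gamma_n/2\ge\delta$ for large $n$.

*Claim.* There are a convex function $\Phi\ge0$ with Lipschitz gradient and zero set $S$, and constants $K,c>0$, such that for all large $n$ and all $x\in H$,
$$\Phi(y)\le(1+\tau_n)\Phi(x), \tag{16}$$
$$\|y-p\|^2+K\Lambda_{n+1}\Phi(y)+\tfrac14\|y-x\|^2\le\|x-p\|^2+K\Lambda_n\Phi(x)-c\tau_n\Lambda_n\Phi(x). \tag{17}$$

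We treat the two alternatives of $(C_2)$ separately.

*Case 1: $\Lambda_n\equiv\Lambda$.* Take
$$\mu=\frac{\delta}{36\Lambda^2},\qquad\Phi=F_\mu,\qquad K=\frac{2\Lambda}{\delta}.$$
Inserting $h(z)\le h(x)-\lambda\langle a,r\rangle+\frac12\lambda^2\|r\|^2$ into (15), we find
$$\|y-p\|^2\le\|x-p\|^2-2\gamma F(z)-\gamma\lambda(2-\lambda-\beta)\|r\|^2. \tag{18}$$
Let $w=\operatorname{prox}_{\mu F}x\in C$ and $v=x-w$, so that $\Phi(x)=F(w)+\|v\|^2/(2\mu)$.

If $\lambda\le\frac12$, Proposition 1.1(b), with $T=P_C(I-\lambda\nabla f)$, gives
$$\Phi(z)\le F(Tw)+\frac1{2\mu}\|Tx-Tw\|^2\le\Phi(x).$$
By convexity, $\Phi(y)\le\Phi(x)$.

If $\lambda>\frac12$, put $w'=(1-\beta)w+\beta z$ and $\Delta=\nabla h(w)-a$. Then
$$y-w'=(1-\beta)v,\qquad z-w=v-\lambda r,\qquad\|\Delta\|\le\|v\|,\qquad\langle\Delta,v\rangle\le0 .$$
Convexity of $g$ gives $g(w')-g(w)\le\beta(g(z)-g(w))\le\beta\langle s,z-w\rangle$. Combining this with Proposition 1.1(a) for $h$, and using $(1-\beta)^2\le1-\beta$, we obtain
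$$\begin{aligned}\Phi(y)&\le F(w')+\frac{1-\beta}{2\mu}\|v\|^2\\&\le\Phi(x)-\frac\beta{2\mu}\|v\|^2+\beta\langle r+\Delta,v-\lambda r\rangle+\frac{\beta^2}2\|v-\lambda r\|^2\\&\le\Phi(x)-\frac\beta{4\mu}\|v\|^2-\delta\gamma\|r\|^2+3\Lambda\beta\|v\|\|r\|\\&\le\Phi(x)-\delta\gamma\|r\|^2+9\mu\Lambda^2\beta\|r\|^2 .\end{aligned}$$
In the third line we used $\mu\le\frac12$ and $1+\lambda+\gamma\le3\Lambda$. Since $\beta\le2\gamma$, it follows that
$$\Phi(y)\le\Phi(x)-\tfrac\delta2\gamma\|r\|^2 .$$

So (16) holds for every $\lambda$. If $\lambda\le\frac12$, then $2-\lambda-\beta\ge\frac12$. If $\lambda>\frac12$, then $\lambda(2-\lambda-\beta)\ge\lambda-\Lambda^2$, while $K\Lambda\delta/2=\Lambda^2$. In either case (18) yields
$$\|y-p\|^2+K\Lambda\Phi(y)\le\|x-p\|^2+K\Lambda\Phi(x)-2\gamma Q,\qquad Q:=F(z)+\tfrac\lambda4\|r\|^2 .$$
Finally, $\gamma Q\ge\frac14\gamma^2\|r\|^2=\frac14\|y-x\|^2$, and
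$$\Phi(x)\le F(z)+\frac{\lambda^2}{2\mu}\|r\|^2\le\frac{2\Lambda}\mu Q .$$
As $\gamma\ge\tau$, inequality (17) holds with $c=\mu/(2\Lambda^2)$.

*Case 2: $\Lambda_n\to\infty$.* Take
$$\mu=\kappa/2,\qquad\Phi=h+g_\mu,\qquad K=2 .$$
Here $\lambda_n\to\infty$ and $\beta_n\to0$. For large $n$ we may therefore assume (7) together with
$$\delta\lambda\ge2,\qquad\tau=\beta,\qquad\kappa\Lambda_n\le\lambda\le\Lambda_n,\qquad2c_0(1+\beta)\le1+c_0 .$$
Taking Moreau envelopes in $g\ge g(z)+\langle s,\cdot-z\rangle$ shows that
$$J:=g_\mu(x)-g(z)-\lambda\langle s,r\rangle+\tfrac\mu2\|s\|^2\ge0 .$$
By Proposition 1.1(a) and the convexity of $g_\mu\le g$,
$$h(y)\le h(x)-\gamma\langle a,r\rangle+\tfrac{\gamma^2}2\|r\|^2,\qquad g_\mu(y)\le g_\mu(x)+\beta\big(g(z)-g_\mu(x)\big).$$
Add these inequalities and use $\frac12\|s\|^2\le\|a\|^2+\|r\|^2$. This gives
$$\Phi(y)\le\Phi(x)-\delta\gamma\|r\|^2-\beta J+\beta\mu(\|a\|^2+\|r\|^2). \tag{19}$$
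Since $\beta\mu\le\delta\gamma$ and $\mu\|a\|^2\le h(x)\le\Phi(x)$, inequality (16) follows.

Next, (15) and the definition of $J$ give
$$\|y-p\|^2\le\|x-p\|^2-2\gamma\Phi(x)-\gamma\|a\|^2+2\gamma J+\gamma^2\|r\|^2 .$$
Add $2\Lambda_n$ times (19). Because $\Lambda_n\beta\ge\gamma$ and $2\Lambda_n\beta\mu\le\gamma$, the terms in $J$ and $\|a\|^2$ can be dropped, and
$$\|y-p\|^2+2\Lambda_n\Phi(y)\le\|x-p\|^2+2\Lambda_n\Phi(x)-2\gamma\Phi(x)-\gamma(2\delta\Lambda_n-1-\gamma)\|r\|^2 .$$
Here $2\delta\Lambda_n-1-\gamma\ge1\ge\gamma/4$. By (7) and (16),
$$2(\Lambda_{n+1}-\Lambda_n)\Phi(y)\le(1+c_0)\gamma\Phi(x).$$
In view of (6), inequality (17) holds with $c=(1-c_0)\kappa$. The Claim is proved.

We now bring in the anchor. Fix $n_0$ such that (7), (16) and (17) hold for $n\ge n_0$. Write $x_{n+1}=y_n+e_n$, where $y_n$ is the point $y$ associated with $x=x_n$, and $e_n=\alpha_n(u-x_n)$. Put
$$b_n=\sqrt{\Lambda_n\Phi(x_n)},\qquad V_n=\|x_n-p\|^2+Kb_n^2,\qquad\chi_n=2\langle u-p,x_n-p\rangle-\|x_n-p\|^2 .$$
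By Lemma 2.1, $\sqrt\Phi$ is Lipschitz, say with constant $M_0$.

Let $n\ge n_0$, and let $R>0$ satisfy $\|x_n-p\|+\|u-p\|\le R$. Then $\|e_n\|\le R\alpha_n$ and $b_n\le M_0R\sqrt{\Lambda_n}$. By (7) and (16),
$$b_{n+1}\le\sqrt{\Lambda_{n+1}\Phi(y_n)}+2M_0R\hat\alpha_n,\qquad\sqrt{\Lambda_{n+1}\Phi(y_n)}\le(1+\tau_n)b_n .$$
In particular,
$$b_{n+1}^2\le\Lambda_{n+1}\Phi(y_n)+8M_0R\hat\alpha_nb_n+4M_0^2R^2\hat\alpha_n^2 .$$
We also have
$$\begin{aligned}\|x_{n+1}-p\|^2&=\|y_n-p\|^2+2\langle e_n,x_n-p\rangle+2\langle e_n,y_n-x_n\rangle+\|e_n\|^2\\&\le\|y_n-p\|^2+\tfrac14\|y_n-x_n\|^2+\alpha_n\big(\chi_n-\|x_n-p\|^2\big)+5R^2\alpha_n^2 .\end{aligned}$$
Combine these estimates with (17) and with $\alpha_nb_n^2\le M_0R\hat\alpha_nb_n$. We obtain a constant $M\ge1$, independent of $n$ and $R$, for which (9) holds and
$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\chi_n-c\tau_nb_n^2+MR\hat\alpha_n(b_n+R\hat\alpha_n). \tag{20}$$

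*Boundedness.* Let $M'$ be given by Lemma 2.4. By (iii) and Lemma 2.3, there is $m\ge n_0$ such that $M'(\rho_n+\hat\sigma_n^2)\le\frac14$ for $n\ge m$. For $N>m$ put
$$R_N=1+\|u-p\|+\max_{m\le n\le N}\|x_n-p\| .$$
Since $\chi_n\le\|u-p\|^2$, Lemma 2.4 applies with $\eta=\|u-p\|^2$ and $R=R_N$. It gives
$$\|x_n-p\|^2\le B_0^2+\tfrac14R_N^2\quad(m\le n\le N),\qquad B_0^2:=\|u-p\|^2+V_m+b_m^2 .$$
Hence $R_N\le2(1+\|u-p\|+B_0)=:R$ for every $N>m$.

*Convergence.* Let $\eta>0$. There is a constant $K_\eta$ such that
$$2\langle u-p,x-p\rangle\le\eta+K_\eta\sqrt{\Phi(x)}\qquad\text{whenever }\|x-p\|\le R .$$
Otherwise there would be a bounded sequence $\{v_k\}$ with $\Phi(v_k)\to0$ and $2\langle u-p,v_k-p\rangle>\eta$. Since $\Phi$ is weakly lower semicontinuous, a weak cluster point $\bar v$ would belong to $S$ and satisfy $2\langle u-p,\bar v-p\rangle\ge\eta$. This contradicts (1) for the set $S$.

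As $\Lambda_n\ge1$, it follows that $\alpha_n\chi_n\le\eta\alpha_n+K_\eta\hat\alpha_nb_n$ for $n\ge m$. Thus (20) implies (10) with a larger constant $M$. By (iii) and Lemma 2.3, the quantities $\pi_{m,N}$, $\rho_N$ and $\hat\sigma_N$ tend to zero as $N\to\infty$. Lemma 2.4 now gives $\limsup V_N\le\eta$. Since $\eta$ is arbitrary, $x_n\to p$ strongly. $\blacksquare$

The criterion usually takes a simpler form.

*Corollary 3.2* *Under the assumptions of Theorem 3.1, put*
$$\theta_n=\frac{\alpha_n}{\beta_n}\Big(\lambda_nL+\frac1{\lambda_nL}\Big).$$

*(a) If $\sum\alpha_n=\infty$ and $\theta_n\to0$, then (i) holds.*

*(b) If $\sum\alpha_n<\infty$ or $\liminf\theta_n>0$, then (i) fails.*

*(c) If $\{\lambda_n\}$ is bounded, then (i) holds if and only if $\sum\alpha_n=\infty$ and $\sigma_n\to0$.*

*Proof.* We first show that $\sum\alpha_n=\infty$ and $\Lambda_n\sigma_n\to0$ imply $\rho_n\to0$. Let $\varepsilon>0$. For large $n$ we have $\sigma_n\le1$ and, by (6), $\gamma_n\sigma_n^2\le\varepsilon\tau_n\sigma_n$. Then (8) gives
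$$\rho_{n+1}+\varepsilon\sigma_{n+1}\le(1-\alpha_n)(\rho_n+\varepsilon\sigma_n)+2\varepsilon\alpha_n ,$$
and Lemma 2.2 yields $\limsup\rho_n\le2\varepsilon$. Together with Theorem 3.1 and Lemma 2.3, this proves (c).

For (a) and (b), note that $\frac12\theta_n\tau_n\le\Lambda_n\alpha_n\le\theta_n\tau_n/\kappa$. In the setting of (a), this shows that $\sum\tau_n=\infty$. By (7), for large $n$,
$$\Lambda_{n+1}\sigma_{n+1}\le\big(1-(1-c_0)\tau_n\big)\Lambda_n\sigma_n+\frac2\kappa\theta_n\tau_n .$$
Lemma 2.2 gives $\Lambda_n\sigma_n\to0$, and (a) follows from the first paragraph.

In (b), the case $\sum\alpha_n<\infty$ is covered by Lemma 2.3. If $\theta_n\ge\theta>0$ for large $n$, then $\alpha_n>0$ and
$$\Lambda_{n+1}\sigma_{n+1}\ge(1-\tau_n)\Lambda_n\sigma_n+\tfrac12\theta\tau_n .$$
So $\liminf\Lambda_n\sigma_n>0$. By (6), there is $c_1>0$ with $\gamma_n\sigma_n^2\ge c_1\tau_n\sigma_n$ for large $n$. Then (8) gives
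$$\rho_{n+1}+c_1\sigma_{n+1}\ge(1-\alpha_n)(\rho_n+c_1\sigma_n)+c_1\alpha_n .$$
Hence $\rho_n+c_1\sigma_n$ stays away from zero, and (iii) fails. $\blacksquare$

Under (4), the step sizes are bounded, $(C_1)$ holds and $\theta_n=O(\alpha_n)$. So part (a), applied from an index beyond which $\alpha_n<1$, contains the theorem of [11]. The choice $C=H$, $\beta_n=1-\alpha_n$, $\lambda_n\to0$ gives [8, Theorem 3.4].

Part (c) goes beyond termwise conditions. For instance, take $\lambda_n=1/L$, with $(\alpha_n,\beta_n)=(\frac1{n+1},2^{-n})$ for odd $n$ and $(\alpha_n,\beta_n)=(0,1)$ for even $n$. Then $\sigma_n\to0$ and (i) holds, although $\{\theta_n\}$ is unbounded.

*Corollary 3.3* *Let $\alpha_n=a(n+1)^{-i}$, $\beta_n=b(n+1)^{-j}$ and $\lambda_n=l(n+1)^{k}$, with $a,b,l>0$ and real $i,j,k$. Assume $\alpha_n<1$, $\beta_n\le1$ and $(C_1)$. Then statement (i) of Theorem 3.1 holds if and only if*
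$$j+|k|<i\le1 .$$

*Proof.* If $j<1$, then $(C_2)$ holds, with $\Lambda_n=\lambda_nL$ when $k>0$. Since $\theta_n$ has exact order $n^{j+|k|-i}$, Corollary 3.2 applies.

If $j\ge1$, the displayed inequality is false. Either $i>1$, so that $\rho_n\ge\pi_{1,n}\not\to0$, or $\inf\alpha_n/\tau_n>0$, so that $\sigma_n\not\to0$. In both cases (iii) fails, and hence so does (i). $\blacksquare$

*Example 3.4 (convergence to a wrong minimizer).* Take $L=1$ and
$$\alpha_n=\frac1{n+1},\qquad\lambda_n=\sqrt{n+1},\qquad\beta_n=\frac1{\lambda_n}.$$
Then $(C_1)$ and $(C_2)$ hold, $\sum\alpha_n=\infty$, and both $\alpha_n/\beta_n$ and $\alpha_n/(\beta_n\lambda_n)$ tend to zero. However, $\theta_n\to1$.

Apply (3) to the test problem, and let $G(\xi)=\frac12(2+\xi)^{-2}$. By (13), $\xi_{n+1}\le\xi_n+G(\xi_n)$, so $(2+\xi_n)^3=O(n)$. Thus $\|x_n\|\le\lambda_n$ for large $n$, and (14) becomes
$$\omega_{n+1}=(1-\beta_n-\beta_n^2)\omega_n+\beta_n^2 .$$
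Since $\lambda_{n+1}/\lambda_n=1+O(\beta_n^2)$, we have
$$|\lambda_{n+1}\omega_{n+1}-1|\le\big(1-\beta_n+O(\beta_n^2)\big)|\lambda_n\omega_n-1|+O(\beta_n^2).$$
Lemma 2.2 gives $\lambda_n\omega_n\to1$, that is, $\omega_n^2/\alpha_n\to1$. Now (13) reads
$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\big(G(\xi_n)+o(1)\big).$$
The function $G$ is $\frac18$-Lipschitz on $[0,\infty)$ and has a fixed point $\xi^*\approx0.112$. Therefore
$$|\xi_{n+1}-\xi^*|\le\big(1-\tfrac78\alpha_n\big)|\xi_n-\xi^*|+o(\alpha_n),$$
and $\xi_n\to\xi^*$. The iterates converge to the minimizer $(-2-\xi^*,0)$, which differs from $P_Su=(-2,0)$.

*Remark 3.5* Neither standing condition can be removed from the implication (iii)$\Rightarrow$(i).

For $(C_1)$, let $\gamma_n\ge2$ for all $n$, and take $C=H=\mathbb R$, $f(x)=Lx^2/2$, $u=0$ and $x_1=1$. Then $|x_{n+1}|=|1-\alpha_n-\gamma_n||x_n|\ge|x_n|$, so (i) fails. Yet (iii) holds, for instance, for $\beta_n=1$, $\lambda_n=2/L$ and $\alpha_n=1/(n+1)$.

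For $(C_2)$, let $L=1$ and build $(\alpha_n,\beta_n,\lambda_n)$ from consecutive cycles $k=2,3,\dots$. Cycle $k$ consists of

- $k$ steps with parameters $(1/k,1,1)$;
- one step with parameters $(0,1,1)$;
- $k^2$ steps with parameters $(0,k^{-2},k^2)$.

Then $\gamma_n\equiv1$. For $k\ge3$, we have $\sigma_n\le1/k$ during cycle $k$, and $\sigma_n=0$ during its last phase. If $\rho$ is the value of $\rho_n$ at the start of that cycle, then $\rho_n\le\rho+2/k$ throughout the cycle, and $\rho_n\le\rho/e+2/k$ at its end. So (iii) holds.

If (i) held for $L=1$, it would also hold for $L=\frac12$. The sequence $\rho_n'$ computed from (5) with $L=\frac12$ would then tend to zero. But the corresponding $\sigma_n'$ is at least $1/(8k)$ throughout the last phase of cycle $k$, so $\rho_n'$ increases by at least $1/128$ in that phase. Hence (i) fails. We do not have a characterization for step sizes that violate $(C_2)$.

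*Remark 3.6* Theorem 3.1 remains true for the minimization of $f+\varphi$, where $\varphi$ is proper, lower semicontinuous and convex, if $P_C$ is replaced by $\operatorname{prox}_{\lambda_n\varphi}$ in (3). In the proof one takes $g=\varphi-\varphi(p)+\langle\nabla f(p),\cdot-p\rangle$, and uses Proposition 1.1(b) in its standard form for the proximal gradient map and the objective $f+\varphi$. Nothing else changes.

## IV. APPLICATION

In this section $\alpha_n\in[0,1)$, $\beta_n\in(0,1]$ and $\lambda_n>0$.

### A. Minimum-norm solution

The solution of (2) with least norm is $P_S0$. It is obtained by placing the anchor at the origin, which need not belong to $C$.

*Theorem 4.1* *Let $f$ be convex with $L$-Lipschitz gradient on $H$, and let (2) be consistent. Assume $(C_1)$, $(C_2)$, $\sigma_n\to0$ and $\rho_n\to0$. Then, for every $x_1\in H$, the sequence*
$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nP_C\big(x_n-\lambda_n\nabla f(x_n)\big)$$
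*converges strongly to the minimum-norm solution of (2).*

*Proof.* Apply Theorem 3.1 with $u=0$. $\blacksquare$

### B. Split feasibility problem

Let $Q$ be a nonempty closed convex subset of a second Hilbert space $H_2$, and let $B:H\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [6] asks for a point of
$$\Gamma=\{x\in C:Bx\in Q\}.$$
Byrne's CQ algorithm [5] solves it weakly with step sizes below $2/\|B\|^2$. The following anchored version converges strongly and admits unbounded step sizes.

*Theorem 4.2* *Suppose that $\Gamma\neq\emptyset$. With $L=\|B\|^2$, assume $(C_1)$, $(C_2)$, $\sigma_n\to0$ and $\rho_n\to0$. Then, for all $u,x_1\in H$, the sequence*
$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(x_n-\lambda_nB^*(I-P_Q)Bx_n\big)+\alpha_n(u-x_n)$$
*converges strongly to $P_\Gamma u$.*

*Proof.* The function $f(x)=\frac12\|(I-P_Q)Bx\|^2$ is convex, and its gradient $B^*(I-P_Q)B$ is $\|B\|^2$-Lipschitz. Since $\Gamma\ne\emptyset$, the minimizers of $f$ over $C$ are exactly the points of $\Gamma$. Theorem 3.1 applies. $\blacksquare$

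For example, Corollary 3.3 allows $\alpha_n=1/(n+1)$, $\beta_n=(n+1)^{-k}$ and $\lambda_n=(n+1)^k/\|B\|^2$ for every $k\in[0,\frac12)$.

## REFERENCES

[1] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," Optimization 2015;64:2223–2252.

[2] S. Bartz, M. N. Dao and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," J. Global Optim. 2022;82:351–373.

[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] J. Bolte, "Continuous gradient projection method in Hilbert spaces," J. Optim. Theory Appl. 2003;119:235–259.

[5] C. Byrne, "A unified treatment of some iterative algorithms in signal processing and image reconstruction," Inverse Probl. 2004;20:103–120.

[6] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," Numer. Algorithms 1994;8:221–239.

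[7] C. E. Chidume and C. O. Chidume, "Iterative approximation of fixed points of nonexpansive mappings," J. Math. Anal. Appl. 2006;318:288–295.

[8] V. Colao and K. R. Foglia, "On the convergence of HalpernSGD," arXiv:2601.18906, 2026.

[9] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," J. Math. Anal. Appl. 2015;425:55–70.

[10] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim. 2019;29:207–239.

[11] C. D. Enyi and M. E. Soh, "Modified gradient-projection algorithm for solving convex minimization problem in Hilbert spaces," 2014. Conference version in Proceedings of the World Congress on Engineering 2014, London, pp. 894–899.

[12] B. Halpern, "Fixed points of nonexpanding maps," Bull. Amer. Math. Soc. 1967;73:957–961.

[13] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," SIAM J. Optim. 2017;27:2153–2181.

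[14] Y. Shehu, O. S. Iyiola and C. D. Enyi, "Iterative approximation of solutions for constrained convex minimization problem," Arab. J. Math. 2013;2:393–402.

[15] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," Proc. Amer. Math. Soc. 2007;135:99–106.

[16] H. K. Xu, "Iterative algorithms for nonlinear operators," J. London Math. Soc. 2002;66:240–256.

[17] H. K. Xu, "Averaged mappings and the gradient-projection algorithm," J. Optim. Theory Appl. 2011;150:360–378.
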